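# Exact tolerances for min-max combinatorial optimization problems with distinct costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For combinatorial optimization problems with min-max objectives, computing the exact tolerances of a given optimal solution is known to be as hard as optimizing. The proof uses instances in which many costs are tied. We ask whether the result holds when all costs are distinct. For problems in which solutions are easy to recognize, to find and to reduce to minimal ones, we show that it holds in general if and only if P = UP ∩ coUP. In particular, there is a problem whose tolerances are easy for all distinct costs, but whose optimization is as hard as factoring integers. The same characterization holds if only upper tolerances are computed, or if up to n − n^ε of the n elements may share a cost, for fixed 0 < ε < 1. Allowing n − O(log n) equal costs restores the known result.

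## 1. Introduction

The tolerances of an optimal solution tell us how far each cost may move before the solution has to be replaced. Since an optimal solution is supplied with the input, one might hope that tolerances are easier to compute than optima.

The general results in the literature say otherwise. For min-sum objectives, Ramaswamy and Chakravarti [9] and Van Hoesel and Wagelmans [14] showed under mild conditions that a polynomial algorithm for tolerances yields one for optimization. In [14] upper tolerances alone are shown to suffice, provided that a minimal solution is available. Ramaswamy, Chakravarti and Ghosh [10] proved the equivalence of sensitivity analysis and optimization for min-max objectives. Their optimization algorithm uses only lower tolerances.

Other work has mainly concerned the computation of tolerances and related quantities. Chakravarti and Wagelmans [3] treat stability radii, Ramaswamy et al. [11] maximum capacity paths, and Turkensteen and Jäger [12] general bottleneck problems. Kaymakov and Malyshev [8] give fast algorithms for bottleneck paths under the assumption that all costs are distinct.

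Distinct costs are the generic case, yet the reduction in [10] does not apply to them. It makes an arbitrary solution optimal by raising every smaller cost to that solution's objective value, and this may tie all the elements. With a min-sum objective such ties are harmless. Slightly lowering the costs inside an optimal solution and raising the others removes the ties, preserves optimality and barely moves the tolerances. With a min-max objective, lower tolerances can jump under such a perturbation.

This paper asks whether the ties are needed, and if so, how many. To our knowledge the question has not been considered before.

**Definition 1** A *combinatorial optimization problem (COP)* Π with min-max objective is given by a set of *descriptions*. Each description specifies a ground set G of n ≥ 2 elements and a nonempty collection F of nonempty subsets of G, called *solutions*. An *instance* consists of a description and arbitrary rational costs c_e, e ∈ G. We are to find a solution f minimizing c(f) = max{c_e : e ∈ f}. The *decision version* asks whether this minimum is at most a given number.

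We assume throughout that the following can be done in time polynomial in the length of the description.

1. Recognize a description, list G, and test whether a given set belongs to F.
2. Find some solution.
3. Given a solution, find an inclusion-minimal solution contained in it.

The first two assumptions correspond to those in [10]. The third is automatic when F is a *clutter*, i.e., when no solution contains another, as with tours, paths, spanning trees and assignments. Its role is discussed in Remark 1.

**Definition 2** Let f° be an optimal solution. The *upper tolerance* β_e is the supremum of the amounts by which c_e alone can be raised with f° remaining optimal. The *lower tolerance* α_e is the corresponding supremum for lowering c_e.

We study the following problems, where the bound t ≥ 1 may depend on the description.

**Problem SA_t(Π):** Sensitivity Analysis with Bounded Ties
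**Input** An instance in which no cost value is shared by more than t elements; an optimal solution f°
**Output** α_e and β_e for each e ∈ G.

**Problem UTOL(Π):** Upper Tolerances
**Input** Any instance; an optimal solution f°
**Output** β_e for each e ∈ G.

Thus SA_1 is sensitivity analysis for distinct costs, and SA_n is the problem studied in [10]. As in that paper, f° is guaranteed to be optimal, and an algorithm need not check this. All reductions below are polynomial-time Turing reductions unless stated otherwise.

**Definition 3** A *unique search problem* consists of a polynomial-time predicate R and a polynomial-time computable, polynomially bounded length m(x) ≥ 1, such that for every string x exactly one y ∈ {0,1}^{m(x)} satisfies R(x, y). Given x, we are to find this *answer* y.

Listing the prime factors of an integer in nondecreasing order is such a problem [1, 5]. Recall that UP is the class of languages accepted by nondeterministic polynomial-time machines with at most one accepting path on each input [13]. Homan and Thakur [6] showed that P ≠ UP ∩ coUP if and only if worst-case one-way permutations exist.

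In Section 2 we identify the information that tolerances carry when costs are distinct. In Section 3 we show that polynomial solvability of SA_1(Π) implies that of Π, for all Π, exactly when P = UP ∩ coUP. The same holds for UTOL(Π). We also show that the implication is unconditionally true for tours and set partitions, while families of subset-sum instances already exhibit the whole gap. In Section 4 we show that with ties of size up to n − s, the number of oracle queries needed for optimization is 2^s up to factors polynomial in n. Section 5 concludes. We use the following example throughout.

**Example 1.** Five items have the weights and costs below. A solution is a set of items of total weight 8.

| | e₁ | e₂ | e₃ | e₄ | e₅ |
|---|---|---|---|---|---|
| weight | 1 | 3 | 1 | 4 | 3 |
| cost | 1 | 2 | 3 | 4 | 5 |

The solutions are f₀ = {e₁, e₂, e₃, e₅}, f₁ = {e₁, e₂, e₄}, f₂ = {e₂, e₃, e₄}, f₃ = {e₁, e₄, e₅} and f₄ = {e₃, e₄, e₅}. Both f₁ and f₂ are optimal, with cost 4.

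## 2. Characterizations of tolerances and of a canonical optimum

Call a set T ⊆ G *viable* if it contains a solution. The connection between viability and min-max problems is classical (Edmonds and Fulkerson [4]). We first restate Propositions 1 and 2 of [10] in these terms. We write T + e and T − e for the addition and removal of an element, and put c(∅) = −∞.

**Proposition 1 (Exact tolerances)** *Let f° be optimal. Put v = c(f°), v_e = c(f° − e) and L_e = {u ∈ G : c_u < v_e} + e.*

1. *α_e = c_e − v_e if L_e is viable, and α_e = ∞ otherwise.*
2. *If e ∉ f°, then β_e = ∞. If e ∈ f°, then c_e + β_e is the least λ ≥ v for which {u : c_u ≤ λ} − e is viable, or ∞ if there is none.*

PROOF. Lower c_e to λ. Solutions avoiding e still cost at least v and cannot beat f°. A solution f containing e now costs max{λ, c(f − e)}. The cost of f° is max{λ, v_e} if e ∈ f°, and v_e otherwise. In either case f beats f° exactly when λ < v_e and c(f − e) < v_e.

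If f° = {e}, this never happens, and both alternatives in part 1 give ∞. Otherwise v_e is finite. The set L_e − e is not viable, because all its elements cost less than v. Hence a solution f containing e with c(f − e) < v_e exists exactly when L_e is viable. In that event c_e ≥ v ≥ v_e, and f° stays optimal exactly for λ ≥ v_e. This proves part 1.

Now raise c_e to λ. If e ∉ f°, then f° stays optimal. If e ∈ f°, then f° costs max{v, λ}, and no solution containing e is cheaper. Solutions avoiding e keep their costs, which are at least v. So f° stays optimal exactly as long as λ does not exceed the least of these costs. □

When there are few ties, every set in Proposition 1 contains almost all of f°. This suggests the following problem.

**Problem NEAR_t(Π):** Viability Near a Known Solution
**Input** A description; a solution f; a set T ⊆ G with |f ∖ T| ≤ t
**Output** "YES" if T is viable; "NO" otherwise.

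**Proposition 2** *SA_t(Π) and UTOL(Π) reduce to NEAR_t(Π) for every t ≥ 1. Moreover SA_1(Π), UTOL(Π) and NEAR_1(Π) all reduce to one another.*

PROOF. All elements of f° ∖ L_e cost exactly v_e, so there are at most t of them in an input to SA_t. For arbitrary costs, the sets in part 2 of Proposition 1 contain f° − e, and only values of λ that are element costs need be tried. This proves the first statement.

It remains to solve NEAR_1 using an upper tolerance for distinct costs. By Assumption 3 we may take f to be minimal. If f ⊆ T, the answer is "YES". Otherwise f ∖ T = {e} for some e. Assign the costs 1, …, n in order, first to f − e, then to e, then to T ∖ f, and then to the remaining elements.

A solution cheaper than f would lie in f − e, so f is optimal. The elements of cost at most |T| + 1 are those of T + e. Therefore T is viable if and only if c_e + β_e ≤ |T| + 1. □

We next single out one optimal solution. Number the elements e_1, …, e_n by nondecreasing cost, breaking ties by the order in which G is listed, and let G_i = {e_1, …, e_i}. The *key* of a set is the sum of 2^i over its elements e_i. The *canonical optimum* f\* is the unique solution of least key. It is optimal because its largest index is as small as possible. For distinct costs it is the lexicographic bottleneck optimum (see Burkard and Rendl [2]). For a solution f, put

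T_i(f) = G_{i−1} ∪ (f ∖ G_i).

**Proposition 3 (Canonical optimum)**

1. *A solution f is the canonical optimum if and only if there is no e_i ∈ f for which T_i(f) is viable.*
2. *For every i, we have e_i ∈ f\* if and only if T_i(f\*) is not viable.*

PROOF. If a solution g has smaller key than f, then the element e_i of largest index on which they differ belongs to f, and g ⊆ T_i(f). Conversely, if e_i ∈ f, every subset of T_i(f) has smaller key than f. This proves part 1. Part 2 follows, since e_i ∉ f\* implies f\* ⊆ T_i(f\*). □

By part 2, f\* can be found with n viability tests, taking i = n, …, 1 in turn. We call this the *downward scan*.

**Example 2. (running example)** Take f° = f₂ and e = e₄. Then v_e = 3 and L_e = {e₁, e₂, e₄}. This set is viable, so α_e = 1. It omits just one element of f₂. It also equals T₃(f₂), which shows that f₂ is not canonical. The canonical optimum is f₁.

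## 3. Complexity of SA with distinct costs

We begin with a standard fact.

**Lemma 1** *All unique search problems are polynomially solvable if and only if P = UP ∩ coUP.*

PROOF. For a unique search problem, the language {(x, i) : bit i of the answer to x is 1} lies in UP ∩ coUP. Conversely, let L ∈ UP ∩ coUP. On each input, the machines for L and its complement have exactly one accepting path between them. Finding the name of the accepting machine and this path, in a fixed padded encoding, is a unique search problem whose answer decides L. □

**Theorem 1** *If SA_1(Π) or UTOL(Π) is polynomially solvable, then the canonical optimum can be recognized in polynomial time. Consequently Π reduces to a unique search problem, and its decision version lies in UP ∩ coUP.*

PROOF. By Proposition 2, NEAR_1(Π) is polynomially solvable. Given a set f, first test whether f ∈ F. For e_i ∈ f we have f ∖ T_i(f) = {e_i}, so each test in part 1 of Proposition 3 is an input to NEAR_1(Π).

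Finding the incidence vector of f\* is therefore a unique search problem, where strings that encode no instance receive the answer 0. A machine that guesses f\*, verifies it and compares its cost with the given number has at most one accepting path. This works both for the decision version and for its complement. □

In particular, neither SA_1(Π) nor UTOL(Π) is polynomially solvable for a COP with an NP-complete decision version, unless NP = coNP.

We now show that every unique search problem arises in Theorem 1. We construct a COP with one obvious solution, whose tolerances reveal nothing, and many other solutions, each of which reveals the answer.

Let X = {0,1}^ℓ, ordered lexicographically, and let a·u denote the inner product modulo 2. We say that a subset B = {u_1 < … < u_m} of X *spells* y ∈ {0,1}^m if y = (a·u_1, …, a·u_m) for some a ∈ X. Thus B spells at most |X| words.

**Lemma 2** *Let y ∈ {0,1}^m and T ⊆ X.*

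1. *If |T| ≥ 4m, then some subset of T spells y.*
2. *Whether some subset of T spells y can be decided in time polynomial in |X| and m.*

PROOF. Split the first 4m elements of T into 2m consecutive pairs. For each pair {u, u′}, exactly half of all a ∈ X satisfy a·u ≠ a·u′. By averaging, some a has this property for at least m pairs. For j = 1, …, m, choose from the j-th such pair the element u with a·u = y_j. This proves part 1.

For part 2, check for each a ∈ X whether y is a subsequence of the word formed by the bits a·u, u ∈ T, in order. □

**Theorem 2** *Let R be a unique search problem with answer length m = m(x). Let N = N(x) > 4m be a polynomially bounded power of two, computable in polynomial time. There is a COP Π_R, with n = N + 1 and with each F a clutter, such that*

1. *UTOL(Π_R) and SA_t(Π_R) are polynomially solvable for t = n − 4m − 1;*
2. *Π_R and R reduce to one another, even if Π_R is restricted to distinct costs.*

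PROOF. The descriptions are all strings x. Take X as above with |X| = N, let G = X + z for a new element z, and put

F = {X} ∪ {B + z : B ⊆ X spells the answer to x}.

This is a clutter, since all solutions other than X contain z and have the same size m + 1 < N. Membership can be tested without knowing the answer: list the at most N words spelled by B, and test each with R. The solution X is known. So Assumptions 1–3 hold.

The membership test also shows that the answer y can be recovered in polynomial time from any solution other than X. Once y is known, Lemma 2 allows us to test the viability of every subset of G.

For part 1, it suffices by Proposition 2 to solve NEAR_t with t = N − 4m ≥ 1. If the given solution is not X, recover y and test T directly. If it is X, then |T ∩ X| ≥ 4m. By Lemma 2, T is then viable if and only if

X ⊆ T or z ∈ T. (1)

This condition can be checked without knowing y.

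For part 2, given y we solve any instance by the downward scan. Conversely, choose distinct costs for which the most expensive element e lies in X. Since |X − e| ≥ 4m, the set G − e is viable, and so X is not optimal. Any optimal solution therefore yields y. □

This brings us to the main result.

**Theorem 3** *Fix a rational ε with 0 < ε < 1, and let t(n) = max{1, n − n^ε}. The following are equivalent, where Π ranges over all COPs satisfying Assumptions 1–3.*

*(a) P = UP ∩ coUP.*

*(b) Π is polynomially solvable whenever SA_1(Π) is.*

*(c) Π is polynomially solvable whenever UTOL(Π) is.*

*(d) Π is polynomially solvable whenever both SA_t(Π) and UTOL(Π) are.*

PROOF. By Theorem 1 and Lemma 1, (a) implies (b) and (c). Each of these implies (d).

Assume (d), and let R be a unique search problem. Apply Theorem 2 with N the least power of two satisfying N^ε ≥ 4m + 1. Then t(n) ≤ n − 4m − 1, so (d) makes Π_R, and hence R, polynomially solvable. Lemma 1 gives (a). □

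The gap also occurs within a familiar problem. In a *bottleneck subset-sum* COP, each description determines, in polynomial time, positive integer weights and a target. The solutions are the sets whose total weight equals the target.

**Theorem 4** *For every unique search problem R there is a bottleneck subset-sum COP Π such that SA_1(Π) and UTOL(Π) are polynomially solvable, while Π and R reduce to one another.*

PROOF. We pass through exact cover, using standard encodings (cf. Karp [7]). Given x, build a Boolean circuit of fan-in two for R(x, ·). Introduce a variable for each input and each gate, a constraint for each gate, and a constraint forcing the output to be 1. Each constraint involves at most three variables, and the system has exactly one satisfying assignment.

Take as *points* the variables w, the constraints γ, and the triples (w, γ, b) with w occurring in γ and b ∈ {0,1}. Take as *tiles* the sets

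- {w} ∪ {(w, γ, 1 − b) : w occurs in γ}, for each variable w and value b;
- {γ} ∪ {(w, γ, σ(w)) : w occurs in γ}, for each constraint γ and each assignment σ to its variables that satisfies it.

A partition of the points into tiles selects one value for each variable and one assignment for each constraint. The triples are covered exactly once if and only if these selections agree. So there is exactly one partition Q, and Q and the answer y can be computed from each other.

Let X contain two items for each tile. Number the points 0, …, p − 1 and put D = |X| + 1. Give an item the weight ΣD^j, summed over the points j of its tile. No carries occur when these weights are added in base D. Hence a subset of X has weight W₀ = 1 + D + … + D^{p−1} exactly when it consists of one item for each tile of Q.

Let W ≥ 2W₀ be the total weight of X. Add an item z of weight W − W₀, and take W as the target. The solutions are X and the sets consisting of z and one item for each tile of Q. They form a clutter, and Assumptions 1–3 hold.

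Any solution other than X reveals Q, and with Q all viability tests are easy. A set T that omits at most one item of X contains an item for every tile, so it is viable exactly when (1) holds. Thus NEAR_1(Π) is polynomially solvable, and Proposition 2 applies.

Given y, the downward scan solves Π. Conversely, if an item of X is the unique most expensive one, then X is not optimal, and any optimum reveals y. □

**Corollary 3.1** *There is a bottleneck subset-sum COP for which all tolerances can be computed in polynomial time whenever the costs are distinct, but whose optimization for distinct costs is polynomially equivalent to integer factoring.*

For many classical COPs, on the other hand, no gap is possible. Write χ^f for the incidence vector of f.

**Theorem 5** *Suppose that from each description of Π one can compute in polynomial time a rational matrix M, with columns indexed by G, such that*

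*(i) Mχ^f is the same vector for all f ∈ F;*

*(ii) for all f ∈ F and e ∈ f, the columns indexed by f − e are linearly independent.*

*Then Π reduces to each of SA_1(Π) and UTOL(Π).*

PROOF. By Proposition 2 we may use NEAR_1(Π). We perform the downward scan, maintaining before step i a solution f ⊆ G_i ∪ (f\* ∖ G_i). Initially any solution will do.

At step i the set T = T_i(f\*) contains f − e_i, so NEAR_1 decides its viability. If T is not viable, then e_i ∈ f\* and we keep f. We also keep f if e_i ∉ f.

In the remaining case T is viable, e_i ∈ f, and we must find a solution inside T. Start with A = T ∖ f. Consider each element of A in turn, and delete it from A if (f − e_i) ∪ A remains viable. Each of these tests is an input to NEAR_1.

At the end, (f − e_i) ∪ A contains a solution g. This solution contains all of A, since an element of A ∖ g would have been deleted. Thus g = A ∪ B with B ⊆ f − e_i. By (i),

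Mχ^B = Mχ^f − Mχ^A.

By (ii), this linear system has only one solution supported on f − e_i. Gaussian elimination finds it, and we replace f by g. □

The theorem applies to set partitioning, where the columns of a solution have disjoint nonempty supports. It applies to tours with M the vertex-edge incidence matrix, since the columns of a path are independent. Conditions (i) and (ii) are preserved when F is restricted by side constraints.

**Corollary 3.2** *On any polynomially recognizable class of graphs in which some tour can be found in polynomial time, the bottleneck traveling salesperson problem reduces to its sensitivity analysis with distinct costs. In particular, the latter is NP-hard on complete graphs.*

**Remark 1.** Assumption 3 cannot be dropped from the last assertion of Theorem 1 unless UP = coUP. Let L ∈ UP, with witnesses of length m, and take G = X as in Lemma 2 with 4m < |X| ≤ 8m. Let F consist of X and the sets that spell a witness for x. Assumptions 1 and 2 hold.

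For distinct costs, Lemma 2 shows that X is optimal exactly when x ∉ L. In that case F = {X} and all tolerances are infinite. Any other optimal solution reveals the witness, which makes all viability tests easy. So SA_1 is polynomially solvable, while L many-one reduces to the decision version.

## 4. Complexity of SA with many ties

We now allow ties of size n − s, where s is an integer computable in polynomial time from the description and 1 ≤ s ≤ n − 1. The algorithm below follows the idea in [10] of making a known solution optimal by changing the costs. It ties only elements outside G_s. The numbering of the elements always refers to the original costs.

```
Algorithm VIABLE
Input: A description; a solution f; a set T containing G_s
Output: "YES" if T is viable; "NO" otherwise
Assumption: G_s is not viable
begin
   U ← G_s;
   for each e ∈ T ∖ G_s do
   begin
      if f ⊆ U + e then return "YES";
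      give the elements of U the costs 1, ..., |U|;
      give all elements of f ∖ U the cost n + 1;
      give the other elements distinct costs in n + 2, ..., 2n + 1;
      call the algorithm for SA_{n−s} with f° = f to find α_e;
      if α_e < ∞ then return "YES";
      U ← U + e;
   end
   return "NO";
end.
```

**Example 3. (running example)** Let s = 2, f = f₀ and T = {e₁, e₂, e₄}. The elements e₁, …, e₅ receive the costs 1, 2, 6, 7, 6. The lower tolerance of e₄ is 1, so T is viable. The tie between e₃ and e₅ is what allows us to test a set that omits two elements of f₀.

**Lemma 3** *If G_s is not viable, then VIABLE is correct, and all its calls are valid inputs to SA_{n−s}(Π).*

PROOF. We show by induction that U is not viable at the start of each iteration. If U is not viable, every solution costs at least n + 1, so f is optimal. The only tied elements are those of f ∖ U, and there are at most n − s of them.

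When the call is made, f is not contained in U + e. In Proposition 1 we therefore have v_e = n + 1 and L_e = U + e. So α_e is finite exactly when U + e is viable. The algorithm thus either correctly returns "YES" or preserves the induction hypothesis. If the loop ends, then U = T. □

**Theorem 6** *Suppose that SA_{n−s}(Π) is polynomially solvable. Then*

1. *Π can be solved in time 2^s times a polynomial, using at most 2^{s+1} membership tests and n² calls to SA_{n−s}(Π);*
2. *Π reduces to a unique search problem whose answers have s bits.*

*In particular, Π is polynomially solvable if s = O(log n).*

PROOF. Test all subsets of G_s for membership in F. If any is a solution, then f\* is among them. Otherwise, use VIABLE to carry out steps i = n, …, s + 1 of the downward scan. The sets tested in these steps all contain G_s. This gives H = f\* ∖ G_s. Finally test all sets B ∪ H with B ⊆ G_s, and return the solution of least key. This proves part 1.

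For part 2, run the same steps of the scan without first examining G_s. Stop any call that exceeds the polynomial time bound for valid inputs, and treat a missing or malformed output as α_e = ∞. This deterministic polynomial procedure always returns a set H ⊆ G ∖ G_s. If G_s is not viable, then H = f\* ∖ G_s.

Accept a set B ⊆ G_s if B or B ∪ H is the canonical optimum. Since n − s ≥ 1, Theorem 1 makes this a polynomial test. An accepted set must equal f\* ∩ G_s. Conversely, B = f\* ∩ G_s is accepted, because f\* = B when G_s is viable and f\* = B ∪ H otherwise. So exactly one subset of G_s is accepted, and it yields f\*. □

Part 2 is tight up to a constant factor, since by Theorem 2 every unique search problem with m-bit answers arises with s = 4m + 1.

We finish by showing, without complexity assumptions, that part 1 is nearly optimal for general-purpose reductions. An *oracle algorithm* is given G, the costs and one solution. It learns about F only by querying oracles for membership, UTOL and SA_{n−s}. The last two may answer arbitrarily on invalid inputs.

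**Theorem 7** *Let 3 ≤ s ≤ n − 1 and K = ⌊2^{s−1}/(s² ln(2n))⌋. Suppose that a randomized oracle algorithm finds an optimum with probability at least 1/2 for every clutter on n elements and all distinct costs. Then it makes at least K/2 − 1 queries in the worst case.*

PROOF. We may assume K ≥ 1. Let G = X + z with |X| = n − 1, and put r = s − 1 and k = ⌊r/2⌋. Color the k-subsets of X independently and uniformly with K colors.

An r-subset of X has at least 2^r/(r + 1) ≥ Ks ln(2n) subsets of size k. It therefore misses a given color with probability at most (2n)^{−s}. There are fewer than n^s 2^s pairs consisting of an r-subset and a color. So we may fix a coloring in which every r-subset of X contains k-subsets of all colors.

For each color y, define the clutter

F_y = {X} ∪ {B + z : B has color y}.

Give the algorithm the solution X, and distinct costs for which the most expensive element lies in X. Since n − 2 ≥ r, the solution X is not optimal. The algorithm must therefore output a set B + z with B of color y.

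Consider a valid tolerance query with f° = X. Each set tested in Proposition 1 omits at most n − s elements of X, and hence contains at least r of them. Its viability is given by (1), whatever y is. Let the oracles use Proposition 1 and rule (1) to answer all tolerance queries with f° = X, valid or not. Let them give a fixed rejection to every query whose proposed solution is not in F_y.

Fix the algorithm's random choices, and suppose it makes at most q queries. Consider the run, cut off if it attempts more than q queries, in which every proposed solution other than X is rejected. This run does not depend on y. Its queries and its output name sets B + z of at most q + 1 colors. If y is not one of these colors, the run on F_y is identical to it and fails.

For uniformly random y, the probability of success is therefore at most (q + 1)/K. Averaging over the random choices gives (q + 1)/K ≥ 1/2. □

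For s = n − 1, Theorem 7 shows that an oracle for all tolerances at distinct costs saves, in general, only a polynomial factor over enumerating all 2^n subsets.

## 5. Conclusion

Unless P = UP ∩ coUP, the general equivalence between sensitivity analysis and optimization for min-max problems depends on ties. Under Assumptions 1–3, tolerances for distinct costs are exactly as hard to compute as upper tolerances for arbitrary costs. They suffice to recognize a canonical optimum, but finding that optimum can remain as hard as any unique search problem.

The equivalence is restored if ties of size n − O(log n) are allowed, or if the solutions satisfy the linear independence condition of Theorem 5. The COPs that exhibit the gap were constructed for the purpose. It would be interesting to know whether the gap occurs for a class of instances that has been studied for other reasons.
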